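\documentclass[a4paper,10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\mb}{\mathbf}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title[Elementary concentration for sketched FEM]{An Elementary Proof of Spectral Concentration for Sketched Finite Element Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short, self-contained proof of the concentration theorem of Polydorides, Wu, Noori, Vandierendonck and Woods for averages of leverage-score Bernoulli sketches, with the same constants. The original argument invokes the matrix Bernstein inequality. Ours uses only the spectral theorem, the exponential series and Markov's inequality. In a basis adapted to one sampled row, the matrices to be compared have non-negative entries after a shift, so their exponentials can be compared entry by entry. This gives a scalar differential inequality that controls both tails. We also correct a slip in the printed definition of the averaged sketching matrix.
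\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

When a Finite Element Method (FEM) model must be solved for many parameter fields, assembling even a reduced system can dominate the cost of each query. Sketching replaces this assembly by a weighted sum over a small random set of rows \cite{Lung}. Polydorides, Wu, Noori, Vandierendonck and Woods \cite{PWNVW} choose the rows by Bernoulli trials whose probabilities do not depend on the parameters, and average several such sketches. Their main guarantee \cite[Theorem 5.2]{PWNVW} says that the average is spectrally close to the exact matrix, and hence invertible, with high probability.

Estimates of this kind go back to Rudelson \cite{Rudelson} and underlie sampling by effective resistances \cite{SS}. The proof in \cite{PWNVW} applies the matrix Bernstein inequality, whose standard derivation rests on Lieb's concavity theorem \cite{TroppUF}. Recent analyses of row sampling continue to rely on that theorem \cite{GKPZZ}. The method of Ahlswede and Winter \cite{AW}, refined by Oliveira \cite{Oliveira}, uses the Golden--Thompson inequality instead, while Tropp's comparison theorems \cite{TroppPSD,TroppSym} use Stahl's theorem. An elementary moment method \cite{TroppElem} bounds the expected error, with larger constants. Closest to our work is that of Mackey, Jordan, Chen, Farrell and Tropp \cite{MJCFT}, who derive a differential inequality for the expected trace exponential from exchangeable pairs and a mean value trace inequality. We also differentiate this quantity, but we bound the derivative directly, by combining:
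\begin{itemize}
\item an entrywise comparison of two matrix exponentials, which bounds the effect of adding one row to the sample, and
\item the identity $\E[\gamma f(\gamma)]=\E[\gamma]f(1)$ for a Bernoulli variable $\gamma$.
\end{itemize}
Both ingredients have precedents. Katsnelson \cite{Katsnelson} used a reduction to non-negative off-diagonal entries to prove the rank-one case of Stahl's theorem. In dimension one, our argument is the size-bias method of Ghosh and Goldstein \cite{GG}, see also Arratia and Baxendale \cite{AB}. The bounds themselves also follow from \cite{TroppUF}. Our contribution is the proof, which to our knowledge has not appeared before.

Section \ref{sec:fem} recalls the matrix to be estimated, and section \ref{sec:sketch} defines its sketch. Section \ref{sec:error} proves two short lemmas and states the theorem, which is deduced from them in appendix \ref{app:main}. These three proofs make up the whole argument and use none of the results cited above.

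\subsection{Notation}
Bold lowercase and uppercase letters stand for real vectors and matrices. We write $\mb a_{(i)}$ for the $i$th row of $\mb A$, $\|\cdot\|$ for the Euclidean or spectral norm, and $e^{\mb A}=\sum_{k\geq0}\mb A^k/k!$. The relation $\mb A\succ0$ means positive definiteness, whereas $\mb A\leq\mb B$ is always meant \emph{entrywise}. All random variables take finitely many values, so expectations may be differentiated term by term.

\section{Finite element method preliminaries}\label{sec:fem}

After discretisation, projection onto an $s$-dimensional subspace and preconditioning, the elliptic problem of \cite{PWNVW} has the coefficients matrix
\[
\mb Y(\mb P)=\mb U^\top\mb P\mb U .
\]
Here $\mb U\in\R^{N\times s}$ has orthonormal columns and is computed once, while the positive diagonal matrix $\mb P\in\R^{N\times N}$ changes with each query. Nothing else about the model is needed. Zero rows of $\mb U$ contribute nothing, and we assume they have been deleted. We fix a thin singular value decomposition
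\begin{equation}\label{svd}
\mb P^{\frac12}\mb U=\mb U_y\boldsymbol\Sigma_y\mb V_y^\top ,
\end{equation}
in which $\mb U_y^\top\mb U_y=\mb I$ and the $s\times s$ matrix $\boldsymbol\Sigma_y\mb V_y^\top$ is invertible.

\section{Randomised sketching}\label{sec:sketch}

\begin{definition}
If $\mb A\in\R^{N\times s}$ has orthonormal columns, its leverage scores are $\ell_i(\mb A)=\|\mb a_{(i)}\|^2$ and its leverage distribution is $\xi_i(\mb A)=\ell_i(\mb A)/s$, for $i=1,\ldots,N$.
\end{definition}

Fix a sample budget $c>0$ and an integer $\nu\geq1$. For $t=1,\ldots,\nu$ define
\begin{equation}\label{sketch}
\mb S_t=\diag\Bigl(\frac{\gamma_1^{(t)}}{\sqrt{\eta_1}},\ldots,\frac{\gamma_N^{(t)}}{\sqrt{\eta_N}}\Bigr),
\qquad \eta_i=\min\{1,c\,\xi_i(\mb U)\},
\end{equation}
where the $\gamma_i^{(t)}$ are independent Bernoulli variables with $\Prob(\gamma_i^{(t)}=1)=\eta_i$. The multi-sketch average estimator is
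\begin{equation}\label{ybar}
\bar{\mb Y}(\mb P)=\frac1\nu\sum_{t=1}^\nu\mb U^\top\mb P^{\frac12}\mb S_t^\top\mb S_t\mb P^{\frac12}\mb U
=\mb U^\top\mb P^{\frac12}\bar{\mb S}^\top\bar{\mb S}\,\mb P^{\frac12}\mb U,
\end{equation}
where $\bar{\mb S}$ is the non-negative diagonal matrix determined by
\begin{equation}\label{sbar}
\bar{\mb S}^\top\bar{\mb S}=\frac1\nu\sum_{t=1}^\nu\mb S_t^\top\mb S_t .
\end{equation}

\begin{remark}\label{rem:slip}
The statement of \cite[Theorem 5.2]{PWNVW} prints $\bar{\mb S}=\frac1\nu\sum_t\mb S_t$. However, the error expansion in its proof \cite[Appendix A]{PWNVW} is that of \eqref{sbar}, which is also the definition that matches the estimator \eqref{ybar}. The two agree for $\nu=1$. For every $\nu\geq2$ the tail bound is false with the printed definition, although the invertibility criterion holds with either (see appendix \ref{app:slip}). We therefore use \eqref{sbar}.
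\end{remark}

\section{Error analysis}\label{sec:error}

\subsection{On sums of rank-one matrices}

We need two intermediate lemmas. The first compares a rank-one update with a shift by the identity, and it is the only step that has to deal with non-commutativity.

\begin{lemma}\label{lem:update}
Let $\mb H\in\R^{s\times s}$ be symmetric, and let $\mb a\in\R^s$ and $r\geq0$ satisfy $r\|\mb a\|^2\leq1$. Then
\[
\mb a^\top e^{\theta(\mb H+r\mb a\mb a^\top)}\mb a\;\leq\;e^{\theta}\,\mb a^\top e^{\theta\mb H}\mb a
\qquad\text{for }\theta\geq0,
\]
and the reverse inequality holds for $\theta\leq0$.
\end{lemma}

\begin{proof}
Assume $\mb a\neq0$ and work in an orthonormal basis whose first vector is $\mb a/\|\mb a\|$. By the spectral theorem, the other basis vectors can be chosen to diagonalise the trailing $(s-1)\times(s-1)$ block of $\theta\mb H$. After changing their signs where necessary, we have
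\[
\theta\mb H=\begin{bmatrix}h&\mb z^\top\\ \mb z&\boldsymbol\Lambda\end{bmatrix},
\qquad \boldsymbol\Lambda\text{ diagonal},\quad \mb z\geq0,
\]
and $r\mb a\mb a^\top=\diag(r\|\mb a\|^2,0,\ldots,0)\leq\mb I$. Hence, for $\theta\geq0$ and a large enough $\alpha$,
\[
0\;\leq\;\alpha\mb I+\theta\mb H+\theta r\mb a\mb a^\top\;\leq\;\alpha\mb I+\theta\mb H+\theta\mb I
\qquad\text{entrywise}.
\]
For $\theta\leq0$ the same holds with the two matrices exchanged. An entrywise inequality between non-negative matrices passes to their powers, and so to their exponentials. Compare the $(1,1)$ entries of the exponentials and multiply by $e^{-\alpha}\|\mb a\|^2$.
\end{proof}

The second lemma bounds the expected trace exponential by $s$ times the moment generating function of a Poisson variable.

\begin{lemma}\label{lem:mgf}
Let $\mb X=\sum_j\gamma_j\mb a_j\mb a_j^\top$ be a finite sum, with fixed $\mb a_j\in\R^s$ and independent Bernoulli variables $\gamma_j$ of means $\eta_j$. Suppose that $\E[\mb X]=\mu\mb I$, and that $\|\mb a_j\|\leq1$ whenever $\eta_j<1$. Then
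\begin{equation}\label{mgf}
\E\bigl[\Tr e^{\theta\mb X}\bigr]\leq s\exp\bigl(\mu(e^\theta-1)\bigr)\qquad\text{for all }\theta\in\R .
\end{equation}
\end{lemma}

\begin{proof}
Write $g(\theta)$ for the left hand side. The matrix $\mb X_j=\mb X+(1-\gamma_j)\mb a_j\mb a_j^\top$ is independent of $\gamma_j$ and equals $\mb X$ when $\gamma_j=1$. Since $(1-\gamma_j)\|\mb a_j\|^2\leq1$ almost surely, lemma \ref{lem:update} applies with $\mb H=\mb X$ and $r=1-\gamma_j$. For $\theta\geq0$ it gives
\begin{align*}
g'(\theta)=\sum_j\E\bigl[\gamma_j\,\mb a_j^\top e^{\theta\mb X}\mb a_j\bigr]
&=\sum_j\eta_j\,\E\bigl[\mb a_j^\top e^{\theta\mb X_j}\mb a_j\bigr]\\
&\leq e^\theta\sum_j\eta_j\,\E\bigl[\mb a_j^\top e^{\theta\mb X}\mb a_j\bigr]=\mu e^\theta g(\theta),
\end{align*}
where the last equality uses $\sum_j\eta_j\mb a_j\mb a_j^\top=\mu\mb I$. For $\theta\leq0$ the inequality is reversed. Thus $\log g(\theta)-\mu(e^\theta-1)$ is largest at $\theta=0$, where it equals $\log s$.
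\end{proof}

\subsection{On the multi-sketch average}

Markov's inequality now yields \cite[Theorem 5.2]{PWNVW}. The restriction $\epsilon<1$ imposed there is not needed.

\begin{theorem}\label{thm:main}
Let $\mb P\in\R^{N\times N}$ be positive diagonal, let $\mb U\in\R^{N\times s}$ have orthonormal columns, and define $\mb U_y$, $\bar{\mb Y}(\mb P)$ and $\bar{\mb S}$ by \eqref{svd}--\eqref{sbar}. Suppose that $\beta\in(0,1]$ satisfies $\xi_i(\mb U)\geq\beta\,\xi_i(\mb U_y)$ for all $i$. Then for every $\epsilon>0$,
\begin{equation}\label{tail}
\Prob\bigl(\|\mb U_y^\top\bar{\mb S}^\top\bar{\mb S}\,\mb U_y-\mb I\|\geq\epsilon\bigr)
\leq2s\exp\Bigl(-\frac{3\nu c\beta\epsilon^2}{6s+2s\epsilon}\Bigr).
\end{equation}
In particular, for $0<\delta<1$, the norm is less than $\epsilon$ with probability at least $1-\delta$ when
\begin{equation}\label{budget}
c\geq\frac{6s+2s\epsilon}{3\nu\beta\epsilon^2}\log\frac{2s}{\delta}.
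\end{equation}
Finally, $\|\mb U_y^\top\bar{\mb S}^\top\bar{\mb S}\,\mb U_y-\mb I\|<1$ implies $\bar{\mb Y}(\mb P)\succ0$.
\end{theorem}

\begin{proof}
See appendix \ref{app:main}.
\end{proof}

If only invertibility is required, lemma \ref{lem:mgf} gives more than the failure bound $2s\exp(-3\nu c\beta/(8s))$ of \cite[Corollary 5.3]{PWNVW}. The sufficient budget drops by a factor of more than $8/3$.

\begin{corollary}
In the setting of theorem \ref{thm:main},
\[
\Prob\bigl(\bar{\mb Y}(\mb P)\not\succ0\bigr)\leq s\exp(-\nu c\beta/s),
\]
which is at most $\delta$ when $c\geq\frac{s}{\nu\beta}\log\frac s\delta$.
\end{corollary}

\begin{proof}
Take $\mb X$ and $\mu$ as in appendix \ref{app:main}. If $\bar{\mb Y}(\mb P)\not\succ0$, then $\mb X$ has a zero eigenvalue by \eqref{congruence}, so $\Tr e^{\theta\mb X}\geq1$ for every $\theta$. Apply Markov's inequality with \eqref{mgf} and let $\theta\to-\infty$.
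\end{proof}

\begin{remark}
Among earlier approaches, the most elementary one we know that attains the constants in \eqref{tail} is the sharper form of \cite[Theorem 4.1]{MJCFT}, with its parameters $(c,v)$ set to $(\frac12,\mu)$. That route constructs an exchangeable pair, proves a covariance identity for it, derives a mean value trace inequality from the generalised Klein inequality, and bounds a conditional variance matrix. Here lemma \ref{lem:update} and one use of independence replace those four steps. The resulting estimate \eqref{mgf} is also stronger, being exactly the one behind the matrix Chernoff bounds of \cite[Corollary 5.2]{TroppUF}. On the other hand, \cite{MJCFT} and \cite{TroppUF} allow summands of any rank, whereas our change of basis uses the fact that each sampled row contributes a matrix of rank one.
\end{remark}

\section{Conclusions}

The spectral guarantee for averaged leverage-score sketches follows from the entrywise monotonicity of the exponential on non-negative matrices. The proof needs neither Lieb's theorem nor the Golden--Thompson inequality, and it involves no symmetrisation or variance calculation. The same differential inequality covers both tails, any number of sketches, and the rows that are sampled with probability one.

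\appendix

\section{Proof of theorem \ref{thm:main}}\label{app:main}

Set
\[
\mu=\frac{\nu c\beta}{s},\qquad
\mb a_i=\sqrt{\frac{c\beta}{s\eta_i}}\;{\mb u_y}_{(i)}^\top,\qquad
\mb X=\sum_{t=1}^\nu\sum_{i=1}^N\gamma_i^{(t)}\mb a_i\mb a_i^\top=\mu\,\mb U_y^\top\bar{\mb S}^\top\bar{\mb S}\,\mb U_y .
\]
Then $\E[\mb X]=\mu\mb U_y^\top\mb U_y=\mu\mb I$. If $\eta_i<1$, then $\eta_i=c\,\xi_i(\mb U)$ and $\|\mb a_i\|^2=\beta\xi_i(\mb U_y)/\xi_i(\mb U)\leq1$. So lemma \ref{lem:mgf} applies, with $j=(t,i)$.

Take $\theta=3\epsilon/(3+\epsilon)\in(0,3)$. Since $k!\geq2\cdot3^{k-2}$ for $k\geq2$, we have the usual scalar estimate
\[
e^{\pm\theta}-1\mp\theta\leq\sum_{k\geq2}\frac{\theta^k}{k!}\leq\frac{\theta^2}{2(1-\theta/3)}=\frac{\theta\epsilon}{2},
\]
and \eqref{mgf} gives $\E[\Tr e^{\pm\theta(\mb X-\mu\mb I)}]\leq s\,e^{\mu\theta\epsilon/2}$ for both signs. If $\|\mb X-\mu\mb I\|\geq\mu\epsilon$, then one of these two traces is at least $e^{\mu\theta\epsilon}$. By Markov's inequality,
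\[
\Prob\bigl(\|\mb X-\mu\mb I\|\geq\mu\epsilon\bigr)\leq2s\,e^{-\mu\theta\epsilon/2}=2s\exp\Bigl(-\frac{3\mu\epsilon^2}{6+2\epsilon}\Bigr).
\]
This is \eqref{tail}, and its right hand side is at most $\delta$ exactly when \eqref{budget} holds. Lastly, \eqref{svd} and \eqref{ybar} give
\begin{equation}\label{congruence}
\bar{\mb Y}(\mb P)=\mu^{-1}(\boldsymbol\Sigma_y\mb V_y^\top)^\top\,\mb X\,(\boldsymbol\Sigma_y\mb V_y^\top).
\end{equation}
If $\|\mu^{-1}\mb X-\mb I\|<1$, then $\mb X\succ0$, and hence $\bar{\mb Y}(\mb P)\succ0$. \qed

\section{Proof of remark \ref{rem:slip}}\label{app:slip}

Let $\tilde{\mb S}=\frac1\nu\sum_t\mb S_t$ be the printed average, with $\nu\geq2$ fixed. For even $N$ take $s=1$, $\mb P=\mb I$, $\mb U=\mb U_y=N^{-\frac12}(1,\ldots,1)^\top$, $\beta=1$ and $c=N/2$, so that every $\eta_i=\frac12$. Then $\mb U_y^\top\tilde{\mb S}^\top\tilde{\mb S}\,\mb U_y$ is the average of the $N$ independent, identically distributed variables $2\nu^{-2}\bigl(\sum_t\gamma_i^{(t)}\bigr)^2$, whose mean is $\frac12+\frac1{2\nu}\leq\frac34$. By the law of large numbers, the probability that this average differs from $1$ by at least $\epsilon=\frac15$ tends to $1$ as $N\to\infty$. The right hand side of \eqref{tail} tends to $0$, so \eqref{tail} fails for $\tilde{\mb S}$.

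For any diagonal $\mb D$, the matrix $\mb U_y^\top\mb D^\top\mb D\mb U_y$ is positive definite exactly when the rows of $\mb U_y$ with $d_{ii}\neq0$ span $\R^s$. Since $\tilde{\mb S}$ and $\bar{\mb S}$ have the same support, the last assertion of theorem \ref{thm:main} holds for $\tilde{\mb S}$ as well. \qed

\begin{thebibliography}{99}

\bibitem{Lung} R.~Lung, Y.~Wu, D.~Kamilis, and N.~Polydorides, ``A sketched finite element method for elliptic models,'' \emph{Comput. Methods Appl. Mech. Engrg.}, vol.~364, 112933, 2020.

\bibitem{PWNVW} N.~Polydorides, Y.~Wu, H.~Noori, H.~Vandierendonck, and R.~Woods, ``Low-variance randomised numerical linear algebra for finite element simulation,'' arXiv:2606.08817, 2026.

\bibitem{Rudelson} M.~Rudelson, ``Random vectors in the isotropic position,'' \emph{J. Funct. Anal.}, vol.~164, pp.~60--72, 1999.

\bibitem{SS} D.~A. Spielman and N.~Srivastava, ``Graph sparsification by effective resistances,'' \emph{SIAM J. Comput.}, vol.~40, pp.~1913--1926, 2011.

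\bibitem{TroppUF} J.~A. Tropp, ``User-friendly tail bounds for sums of random matrices,'' \emph{Found. Comput. Math.}, vol.~12, pp.~389--434, 2012.

\bibitem{GKPZZ} G.~Goranci, R.~Kyng, M.~Probst Gutenberg, Y.~Zhao, and G.~Z\"ocklein, ``An online sparsification algorithm from the book,'' arXiv:2607.23098, 2026.

\bibitem{AW} R.~Ahlswede and A.~Winter, ``Strong converse for identification via quantum channels,'' \emph{IEEE Trans. Inform. Theory}, vol.~48, pp.~569--579, 2002.

\bibitem{Oliveira} R.~I. Oliveira, ``Sums of random Hermitian matrices and an inequality by Rudelson,'' \emph{Electron. Commun. Probab.}, vol.~15, pp.~203--212, 2010.

\bibitem{TroppPSD} J.~A. Tropp, ``Comparison theorems for the minimum eigenvalue of a random positive-semidefinite matrix,'' arXiv:2501.16578, 2025.

\bibitem{TroppSym} J.~A. Tropp, ``Comparison theorems for the extreme eigenvalues of a random symmetric matrix,'' arXiv:2603.04365, 2026.

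\bibitem{TroppElem} J.~A. Tropp, ``The expected norm of a sum of independent random matrices: an elementary approach,'' arXiv:1506.04711, 2015.

\bibitem{MJCFT} L.~Mackey, M.~I. Jordan, R.~Y. Chen, B.~Farrell, and J.~A. Tropp, ``Matrix concentration inequalities via the method of exchangeable pairs,'' \emph{Ann. Probab.}, vol.~42, pp.~906--945, 2014.

\bibitem{Katsnelson} V.~Katsnelson, ``On a special case of the Herbert Stahl theorem,'' \emph{Integral Equations Operator Theory}, vol.~86, 2016.

\bibitem{GG} S.~Ghosh and L.~Goldstein, ``Concentration of measures via size biased couplings,'' arXiv:0906.3886, 2009.

\bibitem{AB} R.~Arratia and P.~Baxendale, ``Bounded size bias coupling: a Gamma function bound, and universal Dickman-function behavior,'' arXiv:1306.0157, 2013.

\end{thebibliography}

\end{document}
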